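\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\st}[2]{\par\vspace{8pt}\noindent{\bf #1:} {\it #2}\par\smallskip}
\newcommand{\rem}{\par\vspace{8pt}\noindent{\bf Remark:} }
\newcommand{\val}[1]{[\![#1]\!]}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\id}{\mathrm{id}}

\begin{document}
\begin{center}
{\Large{\bf Unification with Linear Patterns beyond Second Order}}
\\[15pt]
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

We study the unifiability of an arbitrary term with a linear pattern
that shares no unknown with it, in simply typed lambda-calculus with
one base type and $\beta\eta$-equality. We show that it is decidable
when the unknowns of the arbitrary term have order at most four, and
undecidable at order five, even for a fixed pattern whose only unknown
is first order. It is decidable at every order when each unknown of
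the pattern is applied to all the bound variables in its scope; this
is proved by a reduction to Stirling's theorem on higher order
matching.

\section{An Algorithm for Fully Extended Problems of Any Order}

Types are built from one base type $\iota$. The order of $\iota$ is
$1$, and that of $A_1 \to \dots \to A_k \to \iota$ is one more than
the largest order of the $A_i$. Terms are taken modulo
$\alpha\beta\eta$ and identified with their long normal forms. The
free variables of a problem are its {\it unknowns}. Substitutions
avoid capture, and their values may contain arbitrary constants and
free variables.

Let $\top$ be a constant of type $\iota$. In a solution, any free
variable or constant foreign to the problem can be replaced by a term
$\lambda \bar y.\top$. So a solvable problem has a closed solution
that uses only $\top$ and the constants of the problem.

The {\it nodes} of a term are the occurrences of its subterms of type
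$\iota$. A node has the form $(h~M_1 \dots M_k)$, where $h$ is its
{\it head}. The outermost node has depth $0$, and the bodies of the
$M_i$ are one level deeper than $(h~M_1 \dots M_k)$. We write
$M \equiv_d M'$ when $M$ and $M'$ have the same type and, with bound
variables named alike, the same heads at all depths less than $d$.

A {\it pattern} \cite{Miller} is a term in which every unknown is
applied to distinct bound variables. These applications are the
{\it flexible} nodes of the pattern, and we regard them as leaves. Its
other nodes are {\it rigid}. A pattern is {\it fully extended}
\cite{HanusPrehofer} when, at each flexible node, all the bound
variables in scope are arguments.

A {\it right-linear problem} is a finite set of equations $s = p$ in
which each $p$ is a pattern, and each unknown of a right side occurs
only once in the whole problem. The left sides are unrestricted. The
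{\it order} of the problem is the largest order of an unknown in a
left side. Constants and bound variables may have any order. The
problem is {\it fully extended} when its right sides are. Applying a
new constant to all the left sides, and to all the right sides,
reduces a problem to one equation.

The equation $s = p$ is solvable if and only if some instance $M$ of
$s$ is an instance of $p$. By linearity, this means two things.
\begin{itemize}
\item $M$ has the same heads as $p$ at the rigid nodes of $p$.
\item At each flexible node $(F~\bar y)$, the subterm of $M$ contains
no variable bound above that node, apart from $\bar y$.
\end{itemize}
For a fully extended pattern the second condition is void.

\rem Dowek \cite{Dowek} proves that second order unification is
decidable when no second order unknown is repeated, and uses this to
treat first order unification and second order matching with one
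algorithm. The work closest to ours is Prehofer's \cite{Prehofer}. He
decides the unification of a second order term with a linear pattern
that shares no unknown with it. He also shows that, in the presence of
bound variables, the linear side cannot be an arbitrary second order
term. The fragment of \cite{VBN} builds on his method and restricts
the arguments of the unknowns. At higher orders, the results we know
for unrestricted left sides require closed right sides: order three
\cite{Dowek3}, order four \cite{Padovani,ComonJurski}, and the
following.

\st{Theorem (Stirling \cite{Stirling})}{With one base type, it is
decidable whether an equation $s = u$ with $u$ closed has a solution
modulo $\beta\eta$.}

We reduce fully extended problems to such {\it matching problems}. We
shall use logical relations. Such a relation is given at type $\iota$,
and two functions are related when they send related arguments to
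related results. The usual fundamental lemma says that replacing the
free variables and constants of a term by related terms gives related
terms.

Let $s = p$ be fully extended. We first remove the constants. Let
$\bar c$ list $\top$ and the constants of the problem. Replace each
unknown $X$ of either side by $(X'~\bar c)$, with $X'$ new, and
abstract both sides over $\bar c$. The new problem is right-linear,
fully extended and equivalent to the old one. If it is solvable, it has
a closed solution without constants. We again call it $s = p$, and we
let $T$ be the type of $s$.

Fix $d \geq 1$ greater than the depth of every rigid node of $p$, and a
new variable $\Omega : \iota$. A {\it prefix} is a term of type $T$
whose nodes of depth $d$ are all $\Omega$ and whose other heads are
bound variables. There are finitely many prefixes, and they can be
listed. For each prefix $u$ we express $s \equiv_d u$ by a matching
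problem.

The idea is to pass a depth counter through the computation of $s$,
and to cut the result when the counter reaches $d$. One counter does
not suffice, because the values of the unknowns could read it and so
do things that are impossible in the original problem. We therefore
pass two counters and write two equations. Each equation uses one
counter to cut, and checks that the other is not read.

Let $S$ be the type $\iota \to \dots \to \iota \to \iota$ with $d+1$
arguments. For $0 \leq n \leq d$ and $t : S$ put
$$\bar n = \lambda y_0 \dots y_d.y_n, \qquad
t^+ = \lambda y_0 \dots y_d.(t~y_1 \dots y_d~y_d), \qquad
\omega = \lambda y_0 \dots y_d.\Omega.$$
Then $\bar n^+ = \overline{n+1}$ for $n < d$. For a type $A$ and a
term $M$ without constants, let $A^*$ and $M^*$ be obtained by
replacing $\iota$ with $S \to S \to \iota$. Take new variables
$$\gamma_1, \gamma_2 : S \to S, \qquad
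\delta : S \to S \to \iota \to \iota, \qquad
\kappa : S \to \iota \to \iota.$$
For $A = A_1 \to \dots \to A_k \to \iota$, $h : A$ and $f : A^*$,
define by induction on $A$
\begin{align*}
\up h &= \lambda f_1 \dots f_k t_1 t_2.
 (\delta~t_1~t_2~(h~\dn(f_1,t_1^+,t_2^+) \dots \dn(f_k,t_1^+,t_2^+))),\\
\dn(f,t_1,t_2) &= \lambda y_1 \dots y_k.
 (f~\up y_1 \dots \up y_k~(\gamma_1~t_1)~(\gamma_2~t_2)),\\
G f &= \lambda f_1 \dots f_k t_1 t_2.
 (f~G f_1 \dots G f_k~(\gamma_1~t_1)~(\gamma_2~t_2)).
\end{align*}
These terms have types $A^*$, $A$ and $A^*$. The first two are variants
of the maps used in normalization by evaluation \cite{BS}. For each
unknown $X : A$ of $s$ take a new unknown $\hat X : A^*$, and put
$$W = \dn(s^*[G \hat X/X^*], \bar 0, \bar 0),$$
where the substitution acts on all the unknowns. Define three
substitutions by
$$\begin{array}{c|ccl}
 & \gamma_1 & \gamma_2 & \delta\\ \hline
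\theta_0 & \lambda t.\omega & \lambda t.\omega & \lambda t_1 t_2 v.v\\
\theta_1 & \lambda t.t & \lambda t.\omega &
  \lambda t_1 t_2 v.(\kappa~t_1~(t_1~v \dots v~\Omega))\\
\theta_2 & \lambda t.\omega & \lambda t.t &
  \lambda t_1 t_2 v.(\kappa~t_2~(t_2~v \dots v~\Omega))
\end{array}$$
with $d$ copies of $v$. We write $\up_i$, $\dn_i$ and $G_i$ for the
operations above with $\theta_i$ applied. Finally, define the
{\it decoration} of a term by
$$[\lambda \bar y.(h~M_1 \dots M_k)]_n =
\begin{cases}
\lambda \bar y.(\kappa~\bar n~(h~[M_1]_{n+1} \dots [M_k]_{n+1}))
 & \text{if } n < d,\\
\lambda \bar y.(\kappa~\bar d~\Omega) & \text{if } n = d.
\end{cases}$$
The matching problem $E(u)$ consists of the two equations
$$\lambda \kappa \Omega.\theta_1 W = \lambda \kappa \Omega.[u]_0, \qquad
\lambda \kappa \Omega.\theta_2 W = \lambda \kappa \Omega.[u]_0.$$

\st{Lemma 1}{If $\sigma$ gives closed values without constants to the
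unknowns of $s$, and $\sigma s \equiv_d u$, then $E(u)$ is solvable.}

Give $\hat X$ the value $(\sigma X)^*$ and put $M = \sigma s$. By
symmetry we need only check the first equation.

Let $\approx$ be the logical relation, indexed by the types $A$ and
relating terms of type $A^*$, whose clause at $\iota$ is
$$f \approx g \quad\text{if}\quad (f~t~t') = (g~t~t'')
\text{ for all terms } t, t', t''.$$
Unfolding the definitions gives, by simultaneous induction on $A$,
\begin{itemize}
\item $\up_1 h \approx \up_1 h$,
\item if $f \approx g$ then $G_1 f \approx g$ and
$\dn_1(f,t,t') = \dn_1(g,t,t'')$.
\end{itemize}
By the fundamental lemma $(\sigma X)^* \approx (\sigma X)^*$. Hence
$G_1 (\sigma X)^* \approx (\sigma X)^*$, and
$s^*[G_1(\sigma X)^*/X^*] \approx M^*$. So $\theta_1 W$ is instantiated
to $\dn_1(M^*, \bar 0, \bar 0)$.

For a term $N$ without constants, let $N^\circ$ be $N^*$ with each free
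variable $x^*$ replaced by $\up_1 x$. We claim that
$\dn_1(N^\circ, \bar n, t) = [N]_n$ for all $n \leq d$ and all $t$. If
$N = \lambda \bar y.(h~N_1 \dots N_k)$, the left side reduces to
$\lambda \bar y.(\kappa~\bar n~(\bar n~v \dots v~\Omega))$, where
$$v = (h~\dn_1(N_1^\circ, \bar n^+, \omega^+) \dots
\dn_1(N_k^\circ, \bar n^+, \omega^+)).$$
The claim follows at once for $n = d$, and by induction on $N$ for
$n < d$. Thus $\dn_1(M^*, \bar 0, \bar 0) = [M]_0 = [u]_0$.

\st{Lemma 2}{If $E(u)$ is solvable, then $\sigma s \equiv_d u$ for some
substitution $\sigma$.}

Let $\tau$ be a solution. We may assume that its values contain none of
$\kappa$, $\Omega$, $\gamma_1$, $\gamma_2$, $\delta$. Then $\tau W$
contains neither $\kappa$ nor $\Omega$, and
$\theta_1 \tau W = \theta_2 \tau W = [u]_0$.

We first prove $\theta_0 \tau W \equiv_d u$. Consider a node of
$\tau W$.
\begin{itemize}
\item If its head is $\gamma_1$, then $\theta_2$ sends it to $\Omega$.
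If its head is $\gamma_2$, then $\theta_1$ sends it to $\Omega$.
\item If its head is $\delta$, both images have head $\kappa$.
\item Any other head is kept by the three substitutions, and is
neither $\kappa$ nor $\Omega$.
\end{itemize}
Let $V$ be a subterm of $\tau W$, and $u'$ a subterm of $u$ whose body
has depth $n$, such that $\theta_1 V = \theta_2 V = [u']_n$. We show
$\theta_0 V \equiv_{d-n} u'$ by induction on $d - n$. There is nothing
to prove if $n = d$. Otherwise remove the initial abstractions and
write $u' = (h~u_1 \dots u_k)$, where $h$ is a bound variable of $u$.

Both images of $V$ have head $\kappa$, so $V = (\delta~t_1~t_2~V')$.
Comparing the first arguments of $\kappa$ gives
$\theta_1 t_1 = \theta_2 t_2 = \bar n$. Comparing the second ones then
gives
$$\theta_1 V' = \theta_2 V' = (h~[u_1]_{n+1} \dots [u_k]_{n+1}).$$
By the list above, $V' = (h~V_1 \dots V_k)$ with
$\theta_1 V_l = \theta_2 V_l = [u_l]_{n+1}$ for each $l$. Since
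$\theta_0 V = (h~\theta_0 V_1 \dots \theta_0 V_k)$, the induction
hypothesis concludes.

It remains to prove that $\theta_0 \tau W$ is an instance of $s$. The
operation $\dn_0$ ignores its counters, so we omit them:
$$\up_0 h = \lambda f_1 \dots f_k t_1 t_2.(h~\dn_0 f_1 \dots \dn_0 f_k),
\qquad
\dn_0 f = \lambda \bar y.(f~\up_0 y_1 \dots \up_0 y_k~\omega~\omega).$$
Let $\sim$ be the logical relation between terms of type $A^*$ and
terms of type $A$ such that, at $\iota$, $f \sim v$ if $(f~t~t') = v$
for all $t, t'$. By induction on $A$ we have
$G_0 f = \up_0 \dn_0 f$ and $\up_0 h \sim h$, and $f \sim h$ implies
$\dn_0 f = h$. Put $\sigma X = \dn_0(\tau \hat X)$. Then
$G_0(\tau \hat X) \sim \sigma X$, so
$s^*[G_0(\tau \hat X)/X^*] \sim \sigma s$ by the fundamental lemma.
Applying $\dn_0$ gives $\theta_0 \tau W = \sigma s$.

\st{Theorem 1}{With one base type, the solvability of fully extended
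right-linear problems is decidable, with no bound on the order.}

List the prefixes $u$ that agree with $p$ at its rigid nodes. By
Lemmas 1 and 2, the problem is solvable if and only if one of the
problems $E(u)$ is. Stirling's theorem decides each of these.

\rem One may add any pattern unification problem whose unknowns do not
occur in the right sides above. Compute its most general unifier
\cite{Miller}, apply it to the left sides, and use Theorem 1. The
resulting decision procedure covers first order unification, pattern
unification and matching at all orders.

\section{An Algorithm for Fourth Order Problems}

We now drop the assumption that $p$ is fully extended, and assume that
$s = p$ has order at most four. We interpret the problem in a finite
model, as Statman proposed for matching \cite{StatmanDowek}. Then we
bound the number of variables that a solution needs, an idea taken from
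the automata for fourth order matching of \cite{ComonJurski}.
Stirling's theorem is not used.

Let $\Sigma$ consist of $\top$ and the constants of the problem. Let
${\cal T}$ be the finite set of subtypes of the types of $s$, of its
unknowns and of the elements of $\Sigma$. Make the bound variables of
$p$ pairwise distinct, and regard each of them also as a new constant,
its {\it name}. Let $\Sigma'$ consist of $\Sigma$, the names, and a new
constant $o_A : A$ for each $A \in {\cal T}$. A name is
{\it forbidden} at a flexible node when its variable is in scope there
but is not an argument.

Let $D_\iota$ be the set of all sets of nodes of $p$, and $D_{A \to B}$
the set of all functions from $D_A$ to $D_B$. We interpret
$h \in \Sigma'$ by induction on its type. A node $q$ belongs to
$\val{h}(f_1, \dots, f_k)$ in two cases.
\begin{itemize}
\item $q$ is a rigid node
$(h~\lambda \bar y_1.q_1 \dots \lambda \bar y_k.q_k)$, and
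$q_l \in f_l(\val{\bar y_l})$ for all $l$.
\item $q$ is flexible, $h$ is not forbidden at $q$, and
$q \in f_l(\val{\bar o})$ for all $l$. Here $\bar o$ lists the
constants $o_A$ for the argument types of $f_l$.
\end{itemize}

Let $N : \iota$ be a closed term over $\Sigma'$. By induction on the
size of $N$, a flexible node $q$ belongs to $\val{N}$ exactly when $N$
contains no name forbidden at $q$. A rigid node, written as above,
belongs to $\val{N}$ exactly when $N = (h~N_1 \dots N_k)$ and
$q_l \in \val{(N_l~\bar y_l)}$ for all $l$. Write
$p = \lambda \bar y_0.q_0$. Following the rigid nodes from $q_0$ gives
the next lemma.

\st{Lemma 3}{A closed term $M$ over $\Sigma$ is an instance of $p$ if
and only if $q_0 \in \val{(M~\bar y_0)}$.}

Fix $d \geq 1$ greater than the depth of every rigid node of $p$. Write
$M' \sqsubseteq M$ when $M'$ is obtained from $M$ by replacing some
nodes with $\top$.

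\st{Lemma 4}{Let $M' \sqsubseteq M$ and $\bar t$ be closed terms over
$\Sigma'$, with $(M~\bar t) : \iota$. If
$(M'~\bar t) \equiv_d (M~\bar t)$, then
$\val{(M~\bar t)} \subseteq \val{(M'~\bar t)}$.}

Take a new variable $g : \iota \to \iota$. In $M$, put $(g~N)$ in place
of each node $N$ that is replaced in $M'$. Apply the result to $\bar t$
and normalize. Substituting $\lambda w.w$ for $g$ now gives
$(M~\bar t)$, and substituting $\lambda w.\top$ gives $(M'~\bar t)$.
Hence $(M'~\bar t) \sqsubseteq (M~\bar t)$. Membership of a node in
$\val{(M~\bar t)}$ requires certain heads at depths less than $d$, and
the absence of certain names from certain subterms. Both properties
pass to $(M'~\bar t)$.

\st{Lemma 5}{Let $A = A_1 \to \dots \to A_n \to \iota$ be a type of
${\cal T}$ of order at most four. One can compute a number $K$ with the
following property. For each closed $M : A$ over $\Sigma$ there is a
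closed $M' : A$ over $\Sigma$ such that every node of $M'$ has at most
$K + n$ free variables, and
$\val{(M~\bar t)} \subseteq \val{(M'~\bar t)}$ for all closed $\bar t$
over $\Sigma'$.}

Let $r \geq 1$ bound the number of arguments of the types in
${\cal T}$, and put
$$K = |D_{A_1}| \cdots |D_{A_n}| \cdot (1 + r + \dots + r^{d-1}).$$
Choose a set $R$ containing one closed tuple $\bar t$ over $\Sigma'$
for each value that such tuples take. This choice need not be
effective. Among the terms $M' \sqsubseteq M$ such that
$(M'~\bar t) \equiv_d (M~\bar t)$ for all $\bar t \in R$, take one with
the fewest occurrences of variables. Lemma 4 gives the inclusion for
$\bar t \in R$, and therefore for all $\bar t$.

Let $\bar x = x_1 \dots x_n$ be the variables bound at the root of
$M'$. Suppose that a node $N$ has more than $K$ free variables besides
$\bar x$. The terms $N[\bar t/\bar x]$, for $\bar t \in R$, have
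together at most $K$ nodes of depth less than $d$. So one of these free
variables, say $v$, is the head of none of them. Put
$N' = N[\lambda \bar y.\top/v]$. Then
$$N'[\bar t/\bar x] \equiv_d N[\bar t/\bar x]
\quad\text{for all } \bar t \in R.$$
Replace $N$ by $N'$ in $M'$. We show that the same relation holds
between the new and the old version of each node above $N$. At the root
this contradicts the choice of $M'$.

The relation clearly passes through a node whose head is not in
$\bar x$. The arguments of a head $x_i$ have order at most two. So it
suffices to prove the following: if $P_l \equiv_d P'_l$ are terms of
order at most two, then $H[\bar P/\bar y] \equiv_d H[\bar P'/\bar y]$
for every term $H$.

We use induction on $H$. The only case that needs an argument is
$H = (y_l~H_1 \dots H_j)$. Here the $H_i$ have type $\iota$. The normal
form of $H[\bar P/\bar y]$ is obtained by putting the normal forms of
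the $H_i[\bar P/\bar y]$ at certain leaves of the body of $P_l$, which
creates no redex. Its heads at depths less than $d$ are thus determined
by those of $P_l$ and of the $H_i[\bar P/\bar y]$.

\st{Theorem 2}{With one base type, the solvability of right-linear
problems of order at most four is decidable.}

Let $\preceq$ be the logical relation on closed terms over $\Sigma'$
given at $\iota$ by inclusion of values. Each constant is related to
itself, by induction on its type, because the two clauses defining
$\val{h}$ are monotone in $f_l(\val{\bar y_l})$ and
$f_l(\val{\bar o})$. So every closed term is related to itself. If $M$
and $M'$ are as in Lemma 5 and $\bar t \preceq \bar t'$, then
$$\val{(M~\bar t)} \subseteq \val{(M~\bar t')}
\subseteq \val{(M'~\bar t')}.$$
Hence $M \preceq M'$. Take a closed solution over $\Sigma$, and replace
the value $M$ of each unknown of $s$ by $M'$. By the fundamental lemma
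and Lemma 3, the new instance of $s$ is still an instance of $p$.

Each $M'$ can be written with a computable finite set $V$ of variables,
namely $K + n + r$ variables of each type in ${\cal T}$. Indeed, we can
rename from the root downwards, and at each abstraction we need only
avoid the variables free in it.

Consider the long normal terms over $\Sigma$ with types in ${\cal T}$
whose free and bound variables all lie in $V$. To each of them attach
its type, its set of free variables, and its value as a function of the
valuations of $V$. There are finitely many such triples. The triple of
an abstraction, or of a head applied to its arguments, is computable
from the triples of its parts. So the triples that occur can be
computed by saturation, and with them the values of the closed terms of
this kind. It remains to try all these values for the unknowns of $s$,
and to test whether $q_0 \in \val{(s~\bar y_0)}$.

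\section{There Is No Algorithm for Fifth Order Problems}

Consider a finite alphabet $\Gamma$, a letter $c_0$, and a finite set
of rewrite rules $u \to v$ between nonempty words. Let $L$ be the set
of words derivable from $c_0$, including $c_0$. It is undecidable
whether $L$ is finite. To see this, take a deterministic Turing machine
and make it count its steps, so that it never repeats a configuration.
Simulate it by rewrite rules in the usual way, and add a rule from
$c_0$ to the initial configuration. Then $L$ is finite exactly when the
machine halts.

By a {\it graph} we mean a graph with vertices $1, \dots, n$ and edges
labelled in $\Gamma$, in which every edge goes from a vertex to a
smaller one. A graph is a {\it witness} when
\begin{itemize}
\item an edge labelled $c_0$ leaves $n$,
\item for each rule $u \to v$, if a path labelled $u$ goes from $\nu$
to $\mu$, then so does a path labelled $v$.
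\end{itemize}

\st{Lemma 6}{$L$ is finite if and only if there is a witness.}

In a witness, every word of $L$ labels a path from $n$, by induction on
derivations. So these words have length less than $n$.

Conversely, let $L$ be finite. Take as vertices the nonempty sets
$x^{-1}L = \{y \mid xy \in L\}$, where $x$ is a word. Draw an edge
labelled $c$ from $P$ to $Q$ when $cQ \subseteq P$. The length of the
longest word decreases along edges, so the vertices can be numbered as
required, with $L$ last. An edge labelled $c_0$ goes from $L$ to
$c_0^{-1}L$.

A nonempty word $u$ labels a path from $P$ to $Q$ if and only if
$uQ \subseteq P$. For the ``if'' part, pass through the sets $x^{-1}P$
where $x$ is a proper prefix of $u$. Since $L$ is closed under
rewriting, $uQ \subseteq P$ implies $vQ \subseteq P$ for each rule
$u \to v$. So the graph is a witness.

\vspace{8pt}
We now build an equation that is solvable exactly when there is a
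witness. Fix $m \geq 2$ such that $m \geq |u| + |v|$ for every rule,
and call $1, \dots, m$ the {\it ports}. Put $U = \iota \to \iota$. We
use two constants, $\top$ and an infix
$\wedge : \iota \to \iota \to \iota$. We also use two variables $e : U$
and $\bot : \iota$, which will be bound in the equation. Let $\bar a$
list variables $a_{c,j} : U$, one for each letter $c$ and port $j$. Let
$y$ be a variable that takes $m$ arguments of type $U$. Put
$$b_0 = \lambda \bar a y.(y~A_1 \dots A_m), \qquad
k_0 = \lambda \bar a.(e~(A~\bot)).$$
Here $A_j$ is the composition of the $a_{c,j}$ for $c \in \Gamma$, in
some fixed order, and $A = A_1 \circ \dots \circ A_m$.

A {\it test} $T$ consists of terms $C, C' : \iota$ and, for each port
$j$, terms $Z^0_j, Z^1_j : U$. These may contain $\bar a$ and $\bot$.
The test determines
\begin{align*}
b_T &= \lambda \bar a y.\;
 C \wedge (y~Z^0_1 \dots Z^0_m) \wedge (y~Z^1_1 \dots Z^1_m),\\
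k_T &= \lambda \bar a.\;C'.
\end{align*}
We use the following tests. Unless otherwise stated, $C' = C$ and
$Z^0_j = Z^1_j = \lambda w.w$.
\begin{itemize}
\item For each port $i$, the test $P_i$ has
$$C = \bigwedge_{c \in \Gamma,\ j \neq i} (a_{c,j}~\top), \qquad
Z^0_i = Z^1_i = \lambda w.\bot.$$
\item For ports $i \neq j$, the test $S_{i,j}$ has
$$C = \bigwedge_{c \in \Gamma} (a_{c,j}~(a_{c,i}~\top)), \qquad
Z^1_i = \lambda w.\bot, \qquad Z^1_j = \lambda w.\top.$$
\item The test of a rule $u_1 \dots u_p \to v_1 \dots v_q$ has
\begin{gather*}
C = (a_{v_1,p+1}~(a_{u_1,1}~\top)), \qquad
Z^1_p = \lambda w.\bot, \qquad Z^1_{p+q} = \lambda w.\top,\\
Z^0_l = Z^1_l = a_{u_{l+1},l+1} \quad (1 \leq l < p),\\
Z^0_{p+l} = Z^1_{p+l} = a_{v_{l+1},p+l+1} \quad (1 \leq l < q).
\end{gather*}
\item The start test has $C = \top$, $C' = (a_{c_0,1}~\bot)$ and
$Z^0_1 = Z^1_1 = \lambda w.\top$.
\end{itemize}
The equation is
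\begin{equation}
\lambda e \bot.\;(X~b_0~k_0) \wedge \Big(\bigwedge_T (X~b_T~k_T)\Big)
\;=\; \lambda e \bot.\;(e~\bot) \wedge Y. \tag{E}
\end{equation}
The terms $b_0$ and $b_T$ have order four, so $X$ has order five. The
unknown $Y$ has type $\iota$, and its value cannot contain $e$ or
$\bot$. So $M$ is the value of $X$ in a solution if and only if
\begin{itemize}
\item[(1)] $(M~b_0~k_0) = (e~\bot)$,
\item[(2)] for every test $T$, $\bot$ does not occur in $(M~b_T~k_T)$.
\end{itemize}

We may assume that $M$ is closed and has no constant but $\top$. First
replace $\wedge$, inside $M$ only, by a new variable. This merely
renames some heads in the normal forms above, so (1) and (2) still
hold. Then substitute terms $\lambda \bar y.\top$ for the free
variables and foreign constants of $M$. This preserves (1) and creates
no occurrence of $\bot$.

Such a term has the form $M = \lambda b k.N$, and its nodes are given
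by
$$N ::= \top \mid w \mid (z~N) \mid (k~\bar a) \mid
(b~\bar a~\lambda z_1 \dots z_m.N).$$
Here each member of $\bar a$ is a term $\lambda w.N$, the variables $w$
have type $\iota$, and the variables $z$ have type $U$. We take the
bound variables to be distinct. We say that $z_j$ and the arguments
$a_{c,j}$ have port $j$, and we call the last $N$ the {\it body} of the
$b$-node. The {\it spine} of a term starts at its outermost node, and
passes from $(z~N)$ to $N$ and from a $b$-node to its body. It ends at
$\top$, at a variable $w$ or at a $k$-node.

We interpret $\iota$ as $\{0 < 1\}$ and function types as sets of
monotone functions. The values of $\bot$, $\top$, $\wedge$ and $e$ are
$0$, $1$, the minimum and the constant function $1$. The type $U$ has
three elements, the identity $\id$ and the constant functions
${\bf 0}$ and ${\bf 1}$. Condition (2) says that every $(M~b_T~k_T)$
has value $1$.

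\st{Lemma 7}{If $M$ satisfies (1) and (2), then for some $n \geq 1$
\begin{equation}
M = \lambda b k.(b~\bar a^1~\lambda \bar z^1. \dots
(b~\bar a^{n-1}~\lambda \bar z^{n-1}.(k~\bar a^n)) \dots). \tag{3}
\end{equation}}

Consider the first node on the spine of $M$ that is not a $b$-node. No
variable $w$ is in scope there. The node is not $\top$, by (1). Its
head is not a variable of port $i$, since the test $P_i$ would then
give the value $0$. So it is a $k$-node.

\vspace{8pt}
Let $M$ be any term of the form (3). We call the $z^\mu_j$ its
{\it outer} variables. A test $T$ and a set
$D \subseteq \{1, \dots, n-1\}$ determine an {\it environment} $(T,D)$.
It gives $b$ and $k$ the values of $b_T$ and $k_T$. Then, for
$\mu = 1, \dots, n-1$ in turn, it gives $z^\mu_j$ the value of
$Z^1_j[\bar a^\mu/\bar a]$ if $\mu \in D$, and that of
$Z^0_j[\bar a^\mu/\bar a]$ if not. Put $C^\nu = C[\bar a^\nu/\bar a]$
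for $\nu < n$, and $C^n = C'[\bar a^n/\bar a]$. Unfolding $b_T$ shows
that (2) is equivalent to
\begin{itemize}
\item[(2$'$)] in every environment $(T,D)$, every $C^\nu$ has value
$1$.
\end{itemize}

For a graph ${\cal G}$, let $M_{\cal G}$ be the term of the form (3) in
which $a^\nu_{c,j}$ is the composition of the $z^\mu_j$ such that an
edge labelled $c$ goes from $\nu$ to $\mu$. An empty composition is
$\lambda w.w$.

\st{Lemma 8}{The term $M_{\cal G}$ satisfies (1). In an environment
$(T,D)$ it has the following properties.
\begin{itemize}
\item For each port $j$, the values of the $z^\mu_j$ all lie in
$\{\id, {\bf 0}\}$ or all lie in $\{\id, {\bf 1}\}$.
\item For the tests $P_i$ and $S_{i,j}$, every $C^\nu$ has value $1$.
\item For the test of a rule $u \to v$, $C^\nu$ has value $0$ if and
only if some path labelled $u$, and no path labelled $v$, goes from
$\nu$ to $D$.
\item For the start test, $C^n$ has value $1$ if and only if an edge
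labelled $c_0$ leaves $n$.
\end{itemize}
In particular, if ${\cal G}$ is a witness, then (E) is solvable.}

With $b_0$ substituted for $b$, all the $a^\nu_{c,j}$ and $z^\nu_j$
become $\lambda w.w$, by induction on $\nu$. This gives (1).

For $P_i$, the arguments of port $j \neq i$ have value $\id$. For
$S_{i,j}$, the value of $a^\nu_{c,j}$ is ${\bf 1}$ if an edge labelled
$c$ goes from $\nu$ to $D$. Otherwise $a^\nu_{c,i}$ and $a^\nu_{c,j}$
both have value $\id$.

For a rule, use downward induction on $l$. The value of $a^\nu_{u_l,l}$
is ${\bf 0}$ if a path labelled $u_l \dots u_p$ goes from $\nu$ to $D$,
and $\id$ otherwise. The value of $a^\nu_{v_l,p+l}$ is ${\bf 1}$ if a
path labelled $v_l \dots v_q$ goes from $\nu$ to $D$, and $\id$
otherwise.

For the start test, the value of $a^n_{c_0,1}$ is ${\bf 1}$ if the edge
exists, and $\id$ otherwise. All the assertions follow from these
values and the definitions of the tests.

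\vspace{8pt}
An arbitrary solution may use $b$ and $k$ inside the arguments
$a^\nu_{c,j}$, and may treat the ports differently. We must show that
it still describes a graph. Fix $M$ satisfying (1), (2) and (3).

The {\it basic environment} gives $b$ and $k$ the values of $b_0$ and
$k_0$, and gives $z^\mu_j$ the value of $A_j[\bar a^\mu/\bar a]$. With
these values of $b$ and $k$, every $k$-node has value $1$. By induction
on nodes, any node has value $1$ when its free variables of type
$\iota$ have value $1$ and those of type $U$ send $1$ to $1$. So in the
basic environment all the $a^\nu_{c,j}$ and $z^\mu_j$ have value $\id$
or ${\bf 1}$.

We call $\nu$ {\it live} when all the $a^\nu_{c,j}$ have value $\id$ in
the basic environment. By (1), the value of $A[\bar a^n/\bar a]$ sends
$0$ to $0$. Hence $n$ is live.

\st{Lemma 9}{For each live $\nu$ and each letter $c$ there is a set
$O(\nu,c)$ of live numbers less than $\nu$ with the following property.
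For each port $j$, the set $O(\nu,c)$ has a listing
$\mu_1, \dots, \mu_r$, possibly with repetitions, such that in every
environment $(T,D)$
\begin{equation}
a^\nu_{c,j} \;\leq\; z^{\mu_1}_j \circ \dots \circ z^{\mu_r}_j. \tag{4}
\end{equation}}

Write $a^\nu_{c,j} = \lambda w.N$. Its {\it $j$-part} is the set of
nodes reached from $N$ by three kinds of step:
\begin{itemize}
\item from $(z~N')$ to $N'$,
\item from a $b$-node to its body,
\item from a $b$-node to $N'$, where $\lambda w'.N'$ is one of its
arguments of port $j$.
\end{itemize}
The $j$-part contains the spine. We repeatedly use the following fact.
Under a test, the value of a $b$-node is at most that of its instance
of $C$. It is also at most that of its body, for either choice $Z^0$ or
$Z^1$ of values for the variables it binds.

\smallskip
{\it Step 1. Every variable $z$ at the head of a node of the $j$-part
has port $j$.} Otherwise take an outermost offending node, whose head
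has port $i \neq j$, and work in $(P_i, \emptyset)$. Under this test,
variables of port $j$ have value $\id$ and variables of port $i$ have
value ${\bf 0}$. Moreover $C \leq a_{c',j}(1)$ for every letter $c'$.
Follow the path from $N$ to the offending node, giving the value $1$ to
the variables of type $\iota$. Each node has a value at most that of
the next, and the last has value $0$. So
$C^\nu \leq a^\nu_{c,j}(1) = 0$, against (2$'$).

\smallskip
{\it Step 2. The variable $w$ occurs in the $j$-part.} Suppose it does
not. Give $b$ and $k$ their basic values, and give $w$ the value $0$.
We claim that a node of the $j$-part has value $1$ whenever its other
free variables of type $\iota$ have value $1$ and its free variables of
port $j$ send $1$ to $1$.

We use induction on the node. The claim is clear for $\top$, for
$w' \neq w$ and for $k$-nodes. For $(z~N')$ it follows from Step 1. At
a $b$-node, the arguments of port $j$ send $1$ to $1$ by the induction
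hypothesis. Their composition is the value of the new variable of port
$j$, so the induction hypothesis applies to the body.

The claim gives $a^\nu_{c,j}(0) = 1$ in the basic environment. This is
impossible, as $\nu$ is live.

\smallskip
{\it Step 3. For each port $i$, every variable $z$ on the spine of
$a^\nu_{c,i}$ is outer.} Choose $j \neq i$ and work in
$(S_{i,j}, \emptyset)$, where all outer variables have value $\id$. In
$a^\nu_{c,j}$, follow the path to $w$ given by Step 2. When entering the
body of a $b$-node choose $Z^0$, so that the new variables have value
$\id$. When entering an argument of port $j$, use
$$C \leq a_{c',j}(a_{c',i}(1)) \leq a_{c',j}(1).$$
This shows $a^\nu_{c,j}(0) = 0$. By (2$'$) we have
$a^\nu_{c,j}(a^\nu_{c,i}(1)) = 1$, and therefore $a^\nu_{c,i}(1) = 1$.

Suppose the spine of $a^\nu_{c,i}$ has a node $(z~N')$ with $z$ not
outer, and take the first. Then $z$ is bound by a $b$-node of this
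spine, and has port $i$ by Step 1. Choosing $Z^1$ at that $b$-node gives
$z$ the value ${\bf 0}$. The earlier variables on the spine are outer
and have value $\id$. Hence $a^\nu_{c,i}(1) = 0$, a contradiction.

\smallskip
{\it Step 4. The inequality.} By Steps 1 and 3, the variables of type
$U$ on the spine of $a^\nu_{c,j}$ form a sequence
$z^{\mu_1}_j, \dots, z^{\mu_r}_j$, with all $\mu_l < \nu$. Put
$O_j = \{\mu_1, \dots, \mu_r\}$. In the basic environment,
$a^\nu_{c,j}(0)$ is obtained by applying these variables to the value
of the last node of the spine. The result is $0$, and each variable has
value $\id$ or ${\bf 1}$. So each has value $\id$, and the last node
has value $0$. That node is therefore neither $\top$ nor a $k$-node. It
is $w$, the only variable of type $\iota$ in scope. Bounding each
$b$-node of the spine by its body now gives (4).

\smallskip
{\it Step 5. The set $O_j$ does not depend on $j$.} Suppose
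$\mu \in O_i \setminus O_j$. In $(S_{i,j}, \{\mu\})$, inequality (4)
gives $a^\nu_{c,i}(1) = 0$ and $a^\nu_{c,j}(0) = 0$. So $C^\nu$ has
value $0$, against (2$'$).

Let $O(\nu,c)$ be the common set, and let $\mu \in O(\nu,c)$. By Step
4, $z^\mu_j$ has basic value $\id$ for every port $j$. This value is
the composition of the values of the $a^\mu_{c',j}$, each of which is
$\id$ or ${\bf 1}$. So they are all $\id$, and $\mu$ is live.

\st{Theorem 3}{With one base type, the solvability of right-linear
problems of order five is undecidable. This holds for single equations
with the fixed right side $\lambda e \bot.\,(e~\bot) \wedge Y$, where
$Y$ is first order, and with one unknown in the left side, whose
arguments contain no unknown.}

By Lemmas 6 and 8 it remains to obtain a witness from a solution $M$
of (E). Let ${\cal G}$ have an edge labelled $c$ from $\nu$ to $\mu$
when $\nu$ is live and $\mu \in O(\nu,c)$.

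Fix $T$ and $D$. We claim that, for live $\nu$, the value of
$a^\nu_{c,j}$ in $M$ is at most its value in $M_{\cal G}$. We use
induction on $\nu$. The elements $\mu$ of $O(\nu,c)$ are live and less
than $\nu$. By monotonicity, the value of $z^\mu_j$ in $M$ is then at
most its value in $M_{\cal G}$. By the first item of Lemma 8, a
composition of the latter values does not depend on order or
repetitions. So (4) gives the claim.

Hence, for live $\nu$, the term $C^\nu$ has value $1$ in $M_{\cal G}$,
as it has in $M$. Since $n$ is live, the start test and Lemma 8 give an
edge labelled $c_0$ that leaves $n$. Now let $u \to v$ be a rule, and
let a path labelled $u$ go from $\nu$ to $\mu$. An edge leaves $\nu$,
so $\nu$ is live. The test of this rule with $D = \{\mu\}$ gives a path
labelled $v$ from $\nu$ to $\mu$. Thus ${\cal G}$ is a witness.

\st{Corollary}{At order seven, solvability is undecidable for
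right-linear equations in which each side has one unknown, occurring
once, and no unknown occurs in an argument of an unknown.}

We use the device by which Schubert reduces matching to interpolation
\cite{Schubert}. Write the left side of (E) as $\lambda e \bot.s$. Take
a variable $h : U$, put $t = \lambda f.(h~s[f/X])$, and consider
$$\lambda h e \bot.(X'~t) = \lambda h e \bot.(h~((e~\bot) \wedge Y)).$$
If $M$ is a value of $X$ that solves (E), take $X' = \lambda F.(F~M)$.
Conversely, a value of $X'$ that produces the head $h$ must have the
form $\lambda F.(F~M)$, where $F$ may occur in $M$. Then
$s[M[t/F]/X] = (e~\bot) \wedge N$, where the value $N$ of $Y$ contains
none of $h$, $e$, $\bot$. Substituting $\lambda w.\top$ for $h$ shows
that $M[\lambda f.\top/F]$ and $N$ solve (E).

\rem Two ideas in this section are borrowed. One is to control the
shape of a term by applying it to several lists of arguments. The other
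is to evaluate an abstraction at several values, so as to single out
one bound variable among many. They come from the undecidability proofs
for $\lambda$-definability \cite{LoaderDef}, intersection type
inhabitation \cite{Urzyczyn} and matching modulo $\beta$ alone
\cite{LoaderBeta,Dudenhefner}. Those proofs use arbitrary finite
models, intersection types or the absence of $\eta$, none of which is
available here.

\rem Condition (1) is a matching problem. Condition (2) is a property
of the behaviour of $M$ in unary PCF, whose observational equivalence
is decidable \cite{LoaderPCF,SchmidtSchauss}. The undecidability comes
from imposing both kinds of condition on one term. By Theorem 1, it
depends on the scope restriction carried by $Y$: if $Y$ is replaced by
$(Y~e~\bot)$, the equations of Theorem 3 become decidable, even with
arbitrary left sides of any order.

\end{document}
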